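# KernelVote: Round-Optimal and Byzantine Resilient Secure Aggregation of Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation shows a federated server only sums of messages, whereas robust aggregation rules are nonlinear. It has been an open question whether a few secure sums can provide the dimension-free robustness of centralized rules. We answer it for Byzantine workers that must send well-formed messages but may change their inputs between sums. We propose *KernelVote*, which combines majority votes with kernel-weighted moments. For inputs in $\mathbb R^d$ with bounded covariance and a small constant fraction $\varepsilon$ of attackers, it has error $O(d^{1/(2r)})$ after $r$ sums. It reaches the optimal error $O(\sqrt\varepsilon)$ after $O(\log d)$ sums. Conversely, with sufficiently many workers, every protocol with polynomially long messages has error $\Omega((d/\log^{16}d)^{1/(2r)})$. This holds for arbitrary encoders and exact sums in any finite abelian group. Hence $\Theta(\log d)$ secure sums are necessary and sufficient for dimension-free Byzantine resilience.

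## 1 Introduction

In federated learning, a server repeatedly averages vectors held by many workers. Secure aggregation (Bonawitz et al., 2017) protects these vectors by revealing only their sum. Each call is a multi-party computation across the network, so the number of sequential calls is a central cost.

This protection conflicts with robustness. A server that sees all the vectors can tolerate an $\varepsilon$ fraction of attackers with error $O(\sqrt\varepsilon)$ in any dimension, provided the honest covariance is bounded (Diakonikolas et al., 2017a). Some rules fit easily into secure aggregation, such as coordinate-wise majority vote (Bernstein et al., 2019) and the approximate geometric median (Pillutla et al., 2022). However, coordinate-wise and geometric medians can have error of order $\varepsilon\sqrt d$ (Lai et al., 2016).

Kairouz et al. (2021, Section 5.3) raise this conflict as an open problem. They observe that a handful of calls approximates the geometric median, but that it is unclear in general which aggregators can be computed under secure aggregation. We settle the following quantitative form of the question: *how much Byzantine resilience can $r$ secure sums provide?*

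**Our contributions.**

- We give a protocol whose error is $O(d^{1/(2r)})$ for every $r$. It attains $O(\sqrt\varepsilon)$ in $O(\log d)$ rounds, even if the attackers and their inputs change in each round.
- We prove a lower bound for all protocols with polynomially long messages and sufficiently many workers. For fixed $\varepsilon$, it matches the upper bound within $O((\log d)^{8/r})$, which is a constant once $r\ge\log\log d$.
- It follows that error $\kappa\sqrt\varepsilon$ takes $\Theta(\lceil\log d/\log\kappa\rceil)$ rounds. In particular, no dimension-free rule can be computed with $o(\log d)$ calls in this model.

## 2 Related Work

**Robustness under Secure Aggregation:** The closest work is Pillutla et al. (2022), who approximate the geometric median by iterated secure averages. They exclude workers that change their vectors between calls, and note that unrestricted Byzantine behavior makes robustness impossible. We allow such changes and require only that each message be well formed, which input validation can enforce (Corrigan-Gibbs & Boneh, 2017; Talwar, 2022). Other approaches reveal the sums of many groups of workers (Zhu et al., 2022) or use two non-colluding servers (He et al., 2020).

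**High-Dimensional Robust Estimation:** Diakonikolas et al. (2016) and Lai et al. (2016) use the covariance to control the error of a mean, as we do. The latter use $O(\log d)$ dimension-halving steps and lose a factor $\sqrt{\log d}$. Dong et al. (2019) and Diakonikolas et al. (2022) obtain dimension-free error in polylogarithmically many iterations by progressively removing a fixed set of outliers. Like Dong et al., we use matrix multiplicative weights (Arora & Kale, 2007). We accumulate confidence ellipsoids instead of removals, because Byzantine outliers can move.

**Lower Bounds on Interaction:** Diakonikolas et al. (2017b) hide a direction from statistical queries by matching moments, and Diakonikolas et al. (2023) analyze such constructions by averaging over rotations. Dagan & Feldman (2020) match moments to rule out one-round learning of large-margin classifiers. Our attack builds on these ideas. It hides the mean for logarithmically many rounds and defeats exact sums. For the latter we use dissociated sets, a standard tool of additive combinatorics (Tao & Vu, 2006).

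## 3 Problem Setup and Preliminaries

### 3.1 Problem Setup

There are $n$ workers with nominal inputs $x_1,\dots,x_n\in\mathbb R^d$. The server wants to estimate $\mu=\frac1n\sum_i x_i$. The inputs may be heterogeneous and need not be random.

**Assumption 1** (Bounded heterogeneity). $\frac1n\sum_i(x_i-\mu)(x_i-\mu)^\top\preceq I$ and $\|\mu\|\le d$.

If only the honest inputs are specified, we assign their mean to each attacker as its nominal input. Logarithms are natural, and $\|z\|_M^2=z^\top Mz$.

### 3.2 Secure Aggregation

**Definition 1** ($(r,m)$-protocol). In each round $t=1,\dots,r$, the server announces a finite abelian group $G_t$ with $|G_t|\le2^m$ and a measurable encoder $\phi_{t,i}$ for each worker $i$. These may depend on its coins and on earlier sums. Worker $i$ sends $\phi_{t,i}(x_i,\omega_i)\in G_t$, where the $\omega_i$ are independent private coins. The server sees only the sum of the messages. After round $r$ it outputs $\hat\mu$.

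Parallel sums count as one sum in a product group. Computation is unrestricted.

### 3.3 Threat Model

Let $\varepsilon\le1/10$. In each round, the adversary sees the inputs, the encoders and the honest messages. It then replaces $(x_i,\omega_i)$ for at most $\varepsilon n$ workers, for that round only. Every message therefore lies in the range of its encoder. Without this requirement, one attacker could make the sum uniformly random.

**Definition 2** (Minimax error). $\mathcal E(r,m)$ is the infimum of all $\rho$ for which some $(r,m)$-protocol achieves $\|\hat\mu-\mu\|<\rho$ with probability at least $2/3$, for every attack and all inputs satisfying Assumption 1.

If $\varepsilon n\ge1$, then for all $r$ and $m$,
$$\mathcal E(r,m)\ge\sqrt\varepsilon/4.\tag{1}$$
Indeed, suppose that $\lfloor\varepsilon n\rfloor$ inputs equal $e_1/\sqrt\varepsilon$ and the rest are zero. The adversary can make this instance look like the all-zero one.

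## 4 The Proposed Mechanism

Each round produces an ellipsoid containing $\mu$. A matrix $M$ emphasizes the directions in which the earlier ellipsoids are long. Majority votes locate a rough center $c$, and inputs far from $c$ are downweighted by the kernel
$$k_M(z)=\exp(-p\|z\|_M^2/10).$$
The workers do not yet know $c$, so they send Fourier features that let the server choose the center afterwards.

Set $\lambda=d^{1/(2r)}$, $L=\log(e\lambda)$ and
$$p=\min\Big\{\frac16,\frac{\varepsilon\lambda}{\sqrt L}\Big\},\quad a=150p,\quad b=\frac{700\varepsilon^2}{p},\quad\Lambda=2a\log(2e\lambda^2)+4eb\lambda^2.$$
Since $\lambda^2\ge L$, we have $p\ge\varepsilon$. Let $R=2d/\sqrt\varepsilon$ and $\delta=c_0/R^2$, for a small absolute constant $c_0$.

We have $k_M(z)=\mathbb E\cos\langle\xi,z\rangle$ for $\xi\sim\mathcal N(0,pM/5)$. When $\operatorname{tr}M=1$, Claim 1 of Rahimi & Recht (2007) gives $N=O(d\delta^{-2}\log(R/\delta))$ frequencies such that
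$$\sup_{\|z\|\le2R}\Big|k_M(z)-\frac1N\sum_{j=1}^N\cos\langle\xi_j,z\rangle\Big|\le\delta.\tag{2}$$

**Algorithm 1: KernelVote**

Set $X_0=0$. For $t=1,\dots,r$:

1. The server forms $M=e^{-X_{t-1}}/\operatorname{tr}e^{-X_{t-1}}$. It broadcasts an orthonormal eigenbasis $v_1,\dots,v_d$ of $M$ and frequencies satisfying (2).
2. Each worker replaces its input $x$ by $0$ if $\|x\|>R$. It then sends:
   - the votes $\mathbf 1\{\langle v_l,x\rangle\le\theta\}$, for all $l$ and all integers $|\theta|\le d+3$;
   - the arrays $\cos\langle\xi_j,x\rangle\,(1,x,xx^\top)$ and $\sin\langle\xi_j,x\rangle\,(1,x,xx^\top)$, each rounded to a grid with Euclidean error at most $\delta$.

   The modulus of the sum is large enough to prevent wraparound.
3. The server sets $\langle v_l,c\rangle$ to the smallest $\theta$ that receives at least half the votes in direction $v_l$.
4. Let $\pi$ be the empirical distribution of the inputs encoded in this round, and let $w(x)=k_M(x-c)$. Using (2) and the cosine subtraction formula, the server estimates $\int w(x)(1,x,xx^\top)\,d\pi$. It forms plug-in estimates $\hat u_t,\hat\Sigma_t$ of
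$$u=\frac{\int wx\,d\pi}{\int w\,d\pi},\qquad\Sigma=\int w(x)(x-u)(x-u)^\top d\pi.$$
5. The server chooses $H_t\succeq0$ minimizing $\operatorname{tr}(MH_t)$ subject to $\hat\Sigma_t\preceq2I+H_t$. It sets
$$Y_t=\Lambda(aI+32\varepsilon H_t)^{-1},\qquad X_t=X_{t-1}+Y_t.$$

Output $\hat\mu=X_r^{-1}\sum_tY_t\hat u_t$.

The output rule is covariance intersection (Julier & Uhlmann, 1997).

**Theorem 1** (Error of KernelVote). *Under Assumption 1, Algorithm 1 is an $(r,m)$-protocol with $m=O(d^7\varepsilon^{-2}\log(d/\varepsilon)\log(nd/\varepsilon))$. For every $n$, every $r$ and every attack,*
$$\|\hat\mu-\mu\|=O\Big(\varepsilon\lambda+\sqrt{\varepsilon\lambda}\,\log^{1/4}(e\lambda)\Big),\qquad\lambda=d^{1/(2r)}.$$

**Remark 1** (Dimension-Free Error). For $r=\lceil\log d\rceil$, the error is $O(\sqrt\varepsilon)$. This is optimal by (1).

**Remark 2** (Shorter Messages). If the votes are collected in a separate round, the workers can compute $w(x)$ themselves and no features are needed. The same error is then reached in $2r$ rounds with $m=O(d^2\log(nd/\varepsilon))$.

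## 5 Limits of Byzantine Resilience

We now show that this tradeoff is essentially the best possible. The adversary picks nested random subspaces containing the mean of the input distribution. In round $t$, one group of attackers supplies outliers so that bounded statistics reveal essentially only the $t$-th subspace. A second group removes the remaining information from the exact sum.

**Theorem 2** (Lower Bound). *For every $A\ge1$ there is $c_A>0$ such that the following holds for all sufficiently large $d$. Suppose that $m\le d^A$, $\varepsilon\ge d^{-A}$, $n\ge(dm/\varepsilon)^6$ and*
$$\lambda_*:=c_A\Big(\frac d{\log^{16}d}\Big)^{1/(2r)}\ge1.$$
*Then*
$$\mathcal E(r,m)\ge\tfrac15\big(\varepsilon\lambda_*+\sqrt{\varepsilon\lambda_*}\big).$$

**Remark 3** (Resources of the Attack). The attack corrupts at most $\varepsilon n$ workers over the whole execution. If all workers use the same encoder, the corrupted set is fixed in advance. When $\varepsilon\lambda_*\ge1$, the hard inputs are i.i.d. spherical Gaussian vectors.

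**Corollary 1** (Round Complexity). *Fix $A\ge11$. Let $d$ be large, $m=d^A$, $1/d\le\varepsilon\le1/10$ and $(dm/\varepsilon)^6\le n\le2^d$.*

1. *For every $\kappa$ above an absolute constant, the least $r$ with $\mathcal E(r,m)\le\kappa\sqrt\varepsilon$ is $\Theta_A(\lceil\log d/\log\kappa\rceil)$.*
2. *For fixed $\varepsilon$ and every $r$, $\mathcal E(r,m)$ is $\Omega((d/\log^{16}d)^{1/(2r)})$ and $O(d^{1/(2r)})$. For $r\ge\log\log d$, it is $\Theta(d^{1/(2r)})$.*

**Remark 4** (Distributed Optimization). For the local losses $\frac12\|z-x_i\|^2$, the excess loss of a model $z$ is $\frac12\|z-\mu\|^2$. Without attackers, one sum solves this problem. In the setting of Corollary 1, every training algorithm needs $\Omega(\log d)$ sums to reach excess loss $O(\varepsilon)$, whatever local computation or server-side history it uses.

## 6 Limitation

The lower bound needs $n$ to be polynomially larger than $m$, and we have not optimized the exponent. Some such condition is necessary, since a sum of about $nd$ words can carry every input. The attack changes inputs between rounds, so it does not cover static data poisoning or inputs bound by cryptographic commitments.

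The protocol assumes a known covariance bound and has long messages. It reveals more than the average, and we make no differential privacy claim. The two error bounds differ by a factor of $O((\log d)^{8/r})$ and, when $\varepsilon$ is not constant, by at most a further $O(\log^{1/4}(e\lambda))$.

## 7 Conclusion

Up to logarithmic factors, restricting the server to $r$ secure sums multiplies the effective fraction of Byzantine workers by $d^{1/(2r)}$. Dimension-free resilience is therefore compatible with secure aggregation, at a cost of $\Theta(\log d)$ rounds. Whether the same tradeoff is achievable with nearly linear message length remains open.

## References

- Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.
- Atkinson, K. and Han, W. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- Bernstein, J., Zhao, J., Azizzadenesheli, K., and Anandkumar, A. signSGD with majority vote is communication efficient and fault tolerant. *ICLR*, 2019.
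- Bonawitz, K. et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.
- Corrigan-Gibbs, H. and Boneh, D. Prio: Private, robust, and scalable computation of aggregate statistics. *NSDI*, 2017.
- Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Being robust (in high dimensions) can be practical. *ICML*, 2017a.
- Diakonikolas, I., Kane, D., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017b.
- Diakonikolas, I., Kane, D., Pensia, A., and Pittas, T. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022.
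- Diakonikolas, I., Kane, D., Ren, L., and Sun, Y. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. *NeurIPS*, 2023.
- Dong, Y., Hopkins, S., and Li, J. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- He, L., Karimireddy, S. P., and Jaggi, M. Secure Byzantine-robust machine learning. arXiv:2006.04747, 2020.
- Julier, S. and Uhlmann, J. A non-divergent estimation algorithm in the presence of unknown correlations. *American Control Conference*, 1997.
- Kairouz, P. et al. Advances and open problems in federated learning. *Foundations and Trends in Machine Learning*, 2021.
- Lai, K., Rao, A., and Vempala, S. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- Pillutla, K., Kakade, S., and Harchaoui, Z. Robust aggregation for federated learning. *IEEE Transactions on Signal Processing*, 2022.
- Rahimi, A. and Recht, B. Random features for large-scale kernel machines. *NIPS*, 2007.
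- Talwar, K. Differential secrecy for distributed data and applications to robust differentially secure vector summation. arXiv:2202.10618, 2022.
- Tao, T. and Vu, V. *Additive Combinatorics*. Cambridge University Press, 2006.
- Zhu, B. et al. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765, 2022.

## A Proofs of Theoretical Results

### A.1 Proof of Theorem 1

We begin with the guarantee of a single round.

**Lemma 1** (Confidence Ellipsoid). *In every round,*
$$(\hat u_t-\mu)(\hat u_t-\mu)^\top\preceq aI+32\varepsilon H_t,\qquad32\varepsilon\operatorname{tr}(MH_t)\le b.$$

*Proof.* Let $\pi_0$ be the empirical distribution of the nominal inputs. By Markov's inequality, at most an $\varepsilon$ fraction of them have norm above $R$. Thus $\pi$ is within total variation distance $2\varepsilon$ of $\pi_0$.

For each $l$, Chebyshev's inequality gives $\pi(|\langle v_l,x-\mu\rangle|>2)\le\frac14+2\varepsilon<\frac12$. Hence $|\langle v_l,c-\mu\rangle|\le3$ and $\|c-\mu\|_M^2\le9$. It follows that
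$$\int(1-w)\,d\pi_0\le\frac p{10}\int\|x-c\|_M^2\,d\pi_0\le p,$$
and, for every $x$,
$$w(x)\|x-\mu\|_M^2\le\frac{20}{ep}+18\le\frac{21}{2p}.$$

Write $w\pi=\pi_0-\alpha+\beta$, where $\alpha=\pi_0-w\cdot(\pi\wedge\pi_0)$ and $\beta=w\cdot(\pi-\pi_0)_+$. Then $0\le\alpha\le\pi_0$ and $0\le\beta\le w\pi$. Their masses satisfy $|\alpha|\le p+2\varepsilon\le3p\le\frac12$ and $|\beta|\le2\varepsilon$.

Put $H^*=\int(x-\mu)(x-\mu)^\top d\beta$. Second moments are smallest about the mean, so
$$\Sigma\preceq I+H^*,\qquad\operatorname{tr}(MH^*)\le21\varepsilon/p.\tag{3}$$
The identity $\int w(x)(x-u)\,d\pi=0$ rearranges to
$$(1-|\alpha|)(u-\mu)=\int(x-u)\,d\beta-\int(x-\mu)\,d\alpha.$$
For a unit vector $v$, Cauchy–Schwarz therefore gives
$$\langle v,u-\mu\rangle^2\le4\big(\sqrt{2\varepsilon\,v^\top\Sigma v}+\sqrt{3p}\big)^2\le16\varepsilon\,v^\top\Sigma v+24p.\tag{4}$$

It remains to account for approximation. On the support of $\pi$, we have $\|x-c\|\le R+d+3\sqrt d\le2R$. By (2) and the rounding guarantee, the weighted moments of orders $0,1,2$ are estimated within $3\delta$, $3\delta R$ and $3\delta R^2$. Since $\int w\,d\pi\ge\frac12$ and $\|u\|\le R$, a small enough $c_0$ ensures
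$$\|\hat u_t-u\|\le1/R\le\sqrt\varepsilon,\qquad\|\hat\Sigma_t-\Sigma\|_{\rm op}\le1.$$

By (3), $H^*$ is feasible in Step 5, which proves the trace bound. Moreover $\Sigma\preceq3I+H_t$. Combining this with (4) and $\varepsilon\le p$ yields
$$\langle v,\hat u_t-\mu\rangle^2\le146p+32\varepsilon\,v^\top H_tv.\qquad\square$$

*Proof of Theorem 1.* For $y\ge0$, considering $y\le a$ and $y>a$ separately shows that
$$e^{-\Lambda/(a+y)}\le e^{-\Lambda/(2a)}+2y/\Lambda.$$
Apply this to the eigenvalues of $32\varepsilon H_t$. Lemma 1 and the choice of $\Lambda$ give
$$\operatorname{tr}(Me^{-Y_t})\le e^{-\Lambda/(2a)}+\frac{2b}\Lambda\le\frac1{e\lambda^2}.$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$. Hence $\operatorname{tr}e^{-X_t}\le\operatorname{tr}e^{-X_{t-1}}/(e\lambda^2)$. Since $\lambda^{2r}=d$, we obtain $\operatorname{tr}e^{-X_r}\le e^{-r}$, and so $X_r\succeq rI$.

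The output minimizes $F(z)=\sum_t\|z-\hat u_t\|_{Y_t}^2$, and Lemma 1 gives $F(\mu)\le r\Lambda$. Consequently,
$$r\|\hat\mu-\mu\|^2\le\|\hat\mu-\mu\|_{X_r}^2=F(\mu)-F(\hat\mu)\le r\Lambda.$$
The error bound follows from
$$\Lambda=O(pL+\varepsilon^2\lambda^2/p)=O(\varepsilon^2\lambda^2+\varepsilon\lambda\sqrt L).$$
A message has $O(Nd^2)$ entries of $O(\log(nd/\varepsilon))$ bits each, which gives the stated $m$. $\square$

### A.2 Proof of Theorem 2

Notation in this subsection is independent of Section 4. We need three lemmas. The first expresses any secure sum through ternary votes whose tallies a few attackers can adjust. In it, an input means a pair $(x,\omega)$. Subtracting known constants, we assume that every encoder maps a fixed input $o$ to zero.

**Lemma 2** (Reduction to Ternary Votes). *Let $\phi_1,\dots,\phi_n$ take values in an abelian group of size at most $2^m$, and let $B\ge1$ be an integer. There are a set $\mathcal C$ of at most $3m^2B$ workers and group elements $g,z_1,\dots,z_q$, with $q\le m$, such that:*

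1. *For $i\notin\mathcal C$, $\phi_i=\sum_jv_{ij}z_j$ for some functions $v_{ij}$ with values in $\{-1,0,1\}$.*
2. *For any integers $b_1,\dots,b_q\in[0,2B]$, the workers in $\mathcal C$ can choose inputs whose messages sum to $g+\sum_jb_jz_j$.*

*If all encoders coincide, $\mathcal C$ can be taken among the first $3m^2B$ workers.*

*Proof.* Call a family of possible messages from distinct workers *dissociated* if its subset sums are all different. Such a family has at most $m$ members. Let $J=2mB$. Successively choose maximal dissociated families $\mathcal F_1,\dots,\mathcal F_{J+1}$, each among the workers not used earlier. Let $\mathcal C$ consist of all workers used, and let $z_1,\dots,z_q$ be the members of $\mathcal F_{J+1}$.

Take a message of a worker not used in $\mathcal F_1,\dots,\mathcal F_l$. Adding it to $\mathcal F_l$ creates two subsets with equal sums, exactly one of which contains it. The message is therefore a difference of two subset sums of $\mathcal F_l$. The case $l=J+1$ proves part 1.

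For $l\le J$, the same argument applies to each $z_j$. The workers of $\mathcal F_l$ can realize any subset sum, by using $o$ outside the subset. They can thus switch between two totals that differ by $z_j$. Assigning $2B$ families to each $j$ proves part 2. The last claim follows by relabeling the workers. $\square$

The second lemma lets a small amount of mass cancel low-order moments. Let $k\ge10^4$ and $K\ge1$ be integers, and let $\sigma>0$. Let $\nu_0$ be the law of $\sigma\sqrt k\,T\Theta$, where $T$ is uniform on $[0,1]$ and $\Theta$ is an independent uniform unit vector in $\mathbb R^k$.

For $a\in\mathbb R$ and $s\ge0$, let $S_{a,s}$ be uniform on $\{a\}\times\{b\in\mathbb R^{k-1}:\|b\|=s\sqrt{k-1}\}$. We will use that, for a standard Gaussian vector $Z$ in any dimension $N$, Jensen's inequality gives
$$\mathbb E(\|Z\|/\sqrt N)^j\le(\mathbb EZ_1^{2j})^{1/2}\le j^{j/2}.\tag{5}$$

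**Lemma 3** (Moment Matching). *There are functions $h_{a,s}$ on $\mathbb R^k$, depending polynomially on $(a,s)$, such that $S_{a,s}-\delta_0-h_{a,s}\nu_0$ annihilates all polynomials of degree at most $K$, and*
$$\|h_{a,s}\|_\infty\le\eta_{a,s}:=\sum_{j=1}^K\Big(\frac{400K^5(|a|+s)}\sigma\Big)^j.$$

*Proof.* Let $F$ have degree at most $K$ and homogeneous parts $F_j$. Then
$$q_j(a,s):=\int F_j\,dS_{a,s}=\sum_{i+l=j}c_{il}(F)\,a^is^l$$
for linear functionals $c_{il}$. We bound these functionals for $j\ge1$.

For a polynomial $g$ of degree at most $K$ on $[0,1]$, Markov's polynomial inequality gives $\|g'\|_\infty\le2K^2\|g\|_\infty$. Thus $|g|\ge\|g\|_\infty/2$ on an interval of length $1/(4K^2)$, and $\|g\|_\infty\le8K^2\int_0^1|g|$. Iterating the derivative bound shows that the $j$-th coefficient of $g$ has magnitude at most $(2K)^{4j}\int_0^1|g|$.

Apply this to $g(t)=F(\sigma\sqrt k\,t\Theta)$ and average over $\Theta$. By homogeneity and (5), for $Z\sim\mathcal N(0,I_k)$,
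$$\mathbb E|F_j(Z)|\le K^{j/2}(16K^4/\sigma)^j\|F\|_{L^1(\nu_0)}.$$
The variable $\|(Z_2,\dots,Z_k)\|/\sqrt{k-1}$ is independent of $Z_1$ and is at least $\frac12$ with probability at least $\frac12$. By Jensen's inequality, some $s_0\ge\frac12$ therefore satisfies
$$\mathbb E|q_j(Z_1,s_0)|\le2\,\mathbb E|F_j(Z)|.$$

For a univariate polynomial $P$ of degree at most $j$, Gaussian hypercontractivity states that $\|P\|_4\le3^{j/2}\|P\|_2$. Hölder's inequality then gives $\|P\|_2\le3^j\|P\|_1$. Expand $P$ in the $j+1\le2^j$ orthonormal Hermite polynomials of degree at most $j$, whose coefficients have magnitude at most $\sqrt{j!}$. Each coefficient of $P$ is then bounded by $(6\sqrt K)^j\|P\|_1$.

Taking $P=q_j(\cdot,s_0)$ and combining these bounds,
$$|c_{il}(F)|\le2^j(6\sqrt K)^j\cdot2\,\mathbb E|F_j(Z)|\le(400K^5/\sigma)^j\|F\|_{L^1(\nu_0)}.$$
By the Hahn–Banach theorem, $c_{il}(F)=\int Fh_{il}\,d\nu_0$ for some $h_{il}$ with $\|h_{il}\|_\infty\le(400K^5/\sigma)^{i+l}$. Since $c_{00}(F)=F(0)$, the function $h_{a,s}=\sum_{1\le i+l\le K}a^is^lh_{il}$ has both properties. $\square$

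The third lemma shows that suitable outliers hide the direction of a Gaussian mean within a random subspace.

**Lemma 4** (Masking). *Let $\Delta\ge1$, $0<\eta\le1$, $\sigma=2400K^6\Delta/\eta$ and $D\ge4\sigma^2k$. Put $\gamma=\mathcal N(\Delta e_1,I_D)$. There are finite nonnegative measures $\nu,Q$ on $\mathbb R^D$ with the following properties. The mass of $\nu$ is at most $\eta$. The measure $Q$ is invariant under orthogonal maps of the first $k$ coordinates. For Haar-distributed $O\in O(D)$ and every measurable $f:\mathbb R^D\to[-1,1]$,*
$$\mathbb E_O\Big|\int f(Ox)\,d(\gamma+\nu-Q)\Big|\le3k^{-K/16}+12e^{-\sqrt k/8}.$$

*Proof.* **Construction.** Write $x=(a,b,y)\in\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{D-k}$, $s=\|b\|/\sqrt{k-1}$ and $\rho=\|x\|$. Under $\gamma$, (5) bounds the $L^j$ norm of $|a|+s$ by $\Delta+2\sqrt j\le3\Delta\sqrt K$ for $j\le K$. Hence
$$\int\eta_{a,s}\,d\gamma\le\sum_{j\ge1}(\eta/2)^j\le\eta.$$
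Let $\Omega=\{|a|\le\Delta+k^{1/4},\ \rho\ge\sqrt D/2\}$. Gaussian and chi-square tail bounds give
$$\gamma(\Omega^c)\le2e^{-\sqrt k/2}+e^{-D/16}\le3e^{-\sqrt k/8}.$$

For a measure on the ball of radius $\rho$ in $\mathbb R^k$, let $\mathcal L_\rho$ append to each point $z$ a uniform vector in $\mathbb R^{D-k}$ of length $\sqrt{\rho^2-\|z\|^2}$. On $\Omega$ we have $\rho\ge\sigma\sqrt k$, so $\mathcal L_\rho\nu_0$ is defined. Set
$$\nu=\int_\Omega\mathcal L_\rho\big((\eta_{a,s}-h_{a,s})\nu_0\big)\,d\gamma,\qquad Q=\int_\Omega\mathcal L_\rho(\delta_0+\eta_{a,s}\nu_0)\,d\gamma.$$

Both measures are nonnegative, and $Q$ has the required invariance. Lemma 3 applied to constants gives $\int h_{a,s}\,d\nu_0=0$, so $\nu$ has mass at most $\eta$. Since $\gamma|_\Omega$ is invariant under rotations of $b$ and of $y$,
$$\gamma+\nu-Q=\gamma|_{\Omega^c}+\int_\Omega\zeta_x\,d\gamma(x),\qquad\zeta_x=\mathcal L_\rho(S_{a,s}-\delta_0-h_{a,s}\nu_0).\tag{6}$$

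**Low degrees.** Fix $x\in\Omega$. Averaging a polynomial of degree at most $K$ over the appended vector gives a polynomial of degree at most $K$ in $z$. By Lemma 3, $\zeta_x$ annihilates all polynomials of that degree.

Rescale the sphere of radius $\rho$ to the unit sphere, and expand $f=\sum_jf_j$ there in spherical harmonics. Only $f_{>K}=f-\sum_{j\le K}f_j$ contributes to the integral against $\zeta_x$.

**High degrees.** Let $P_j$ be the Gegenbauer polynomials of this sphere, with $P_j(1)=1$. The addition theorem and Laplace's formula (Atkinson & Han, 2012, Chapter 2) give
$$\mathbb E_O\,f_{>K}(O\theta)f_{>K}(O\theta')=\sum_{j>K}\|f_j\|_2^2P_j(\langle\theta,\theta'\rangle),$$
$$P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^j.$$
Here $U$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. In any dimension at least $k-1$, such a coordinate exceeds $k^{-1/4}$ in magnitude with probability at most $2e^{-\sqrt k/4}$.

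Let $\pi$ be any of $\mathcal L_\rho S_{a,s}$, $\mathcal L_\rho\delta_0$ and $\mathcal L_\rho\nu_0$, rescaled. Draw $\theta,\theta'$ independently from $\pi$. Their inner product is a sum of at most three terms. One, present only in the first case, is
$$\frac{a^2}{\rho^2}\le\frac{4\Delta^2}{\sigma^2\sqrt k}\le k^{-1/4}.$$
Each of the others comes from a rotation-invariant block of dimension at least $k-1$, and is bounded in magnitude by a coordinate as above.

Thus $\langle\theta,\theta'\rangle^2+U^2\le10/\sqrt k\le k^{-1/4}$, except with probability $6e^{-\sqrt k/4}$. The integrand in Laplace's formula has modulus at most one, so for $j>K$,
$$\mathbb E|P_j(\langle\theta,\theta'\rangle)|\le k^{-K/8}+6e^{-\sqrt k/4}.$$
Since $\sum_j\|f_j\|_2^2\le1$, Cauchy–Schwarz gives, for every bounded $h$,
$$\mathbb E_O\Big|\int f_{>K}(O\theta)h(\theta)\,d\pi\Big|\le\|h\|_\infty\big(k^{-K/16}+3e^{-\sqrt k/8}\big).$$
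Apply this to the three parts of $\zeta_x$. The lemma follows from (6) and $\int(2+\eta_{a,s})\,d\gamma\le3$. $\square$

*Proof of Theorem 2.* Write $\ell=\log d$, $\lambda=\lambda_*$ and $c=c_A\le1/e$. The condition $\lambda\ge1$ implies $r\le\ell$. Set
$$p=\min\{1,\varepsilon\lambda\},\qquad\Delta=\max\{1,\varepsilon\lambda\},\qquad\eta=\frac\varepsilon{4p}.$$
Then $p\ge\varepsilon$, $\eta\le\frac14$ and $\Delta/\eta=4\lambda$.

**Step 1: The dimensions.** Let $d_r=\lceil\ell^3\rceil$. For $t=r,\dots,1$, define
$$K_t=\Big\lceil\frac{80A\ell}{\log d_t}\Big\rceil,\qquad\sigma_t=9600K_t^6\lambda,\qquad d_{t-1}=\lceil4\sigma_t^2\rceil\,d_t.$$
We check that $d_0\le d$. Put $h=\log(e\lambda^2)\ge1$ and $y=80A\ell/h$. Since $\log d_{r-j}\ge jh$, we have $K_{r-j}\le1+y/j$ for $1\le j<r$. Also $K_r\le81A\ell$, and
$$\prod_{j=1}^r(1+y/j)\le\frac{(r+y)^r}{r!}\le\big(e(1+y/r)\big)^r.$$

For large $d$, the definition of $\lambda$ gives
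$$\frac{\ell}{2r}\le\log\lambda^2+2\log(1/c)\le h\big(1+2\log(1/c)\big).$$
Hence $y/r\le160A(1+2\log(1/c))$. For an absolute constant $C$, it follows that
$$d_0\le2\ell^3(81A\ell)^{12}\cdot\frac d{\ell^{16}}\cdot\Big[Cc^2\big(1+160A(1+2\log(1/c))\big)^{12}\Big]^r.$$
Choose $c$ so that the bracket is at most one. Then $d_0\le d$ for large $d$.

Apply Lemma 4 with $(k,K,D)=(d_t,K_t,d_{t-1})$, and append independent standard Gaussian coordinates to reach dimension $d$. This yields measures $\nu_t,Q_t$ for $\gamma=\mathcal N(\Delta e_1,I_d)$, with error at most $\tau=15d^{-5A}$.

**Step 2: The inputs.** For $t=1,\dots,r+1$, let $O_t$ be an independent Haar orthogonal map of the first $d_{t-1}$ coordinates. Put
$$\Gamma=\frac{O_1\cdots O_{r+1}}{2\sqrt p}.$$
The nominal inputs are the images under $\Gamma$ of independent draws from $(1-p)\delta_0+p\gamma$. Given $\Gamma$, their population mean is $\bar\mu=p\Delta\Gamma e_1$, and
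$$\|\bar\mu\|=\tfrac12\sqrt p\,\Delta\ge\tfrac14\big(\varepsilon\lambda+\sqrt{\varepsilon\lambda}\big).\tag{7}$$

Either $p=1$ or $\Delta=1$. Hence the population covariance is at most $\frac14(1+(1-p)\Delta^2)I\preceq\frac12I$, and $\mathbb E\|x_i-\bar\mu\|^4=O(d^2/p)$. Apply Chebyshev's inequality to the empirical mean, and in Frobenius norm to the empirical second moment about $\bar\mu$. With probability $1-o(1)$, Assumption 1 holds and $\|\mu-\bar\mu\|\le\sqrt\varepsilon/20$.

**Step 3: The masking workers.** Before the protocol starts, corrupt each worker independently with probability $\vartheta=\varepsilon/4$. With probability $1-o(1)$, this selects at most $\varepsilon n/2$ workers.

Since $p\eta=\vartheta$, the measure $(1-\vartheta)p\nu_t/\vartheta$ has mass at most one. Complete it to a probability measure with an atom at zero. In round $t$, each masking worker draws from this measure and applies $\Gamma$. It samples its coins honestly.

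Call these inputs, together with the nominal inputs of all other workers, the *planned inputs* of round $t$. Given $\Gamma$, they are images of independent draws from
$$\Pi_t=(1-\vartheta)p(\gamma+\nu_t)+w_t\delta_0$$
for some $w_t\ge0$. Define $\Pi_t'=(1-\vartheta)pQ_t+w_t\delta_0$, and write $\Pi[f]=\int f(\Gamma x)\,d\Pi(x)$.

Suppose that $f:\mathbb R^d\to[-1,1]$ is determined by the server's coins and $O_1,\dots,O_{t-1}$. The product $O_t\cdots O_{r+1}$ is independent of these and is Haar on the first $d_{t-1}$ coordinates. Lemma 4 therefore gives
$$\mathbb E\big|\Pi_t[f]-\Pi_t'[f]\big|\le\tau.\tag{8}$$
By the invariance of $Q_t$, the number $\Pi_t'[f]$ depends only on the server's coins and $O_1,\dots,O_t$.

**Step 4: The correcting workers.** Let $B=\lfloor\varepsilon n/(6rm^2)\rfloor\ge1$. We define an *ideal transcript* recursively.

Given the earlier ideal sums, apply Lemma 2 to the round-$t$ encoders, making all choices by a fixed rule. Let $\bar v_{ij}(x)=\mathbb E_\omega v_{ij}(x,\omega)$ and
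$$N_j=\Big\lfloor\sum_{i\notin\mathcal C}\Pi_t'[\bar v_{ij}]\Big\rfloor.$$
The ideal sum is $g+\sum_j(N_j+B)z_j$. By induction, the first $t$ ideal sums depend only on the server's coins and $O_1,\dots,O_t$.

Let $T_j$ be the sum of the votes $v_{ij}$ over $i\notin\mathcal C$, evaluated at the planned inputs. Given the rotations and the server's coins, the ideal encoders are fixed. These votes are then independent, with means $\Pi_t[\bar v_{ij}]$. By (8),
$$\mathbb E|T_j-N_j|\le\sqrt n+n\tau+1.$$
Markov's inequality and a union bound show that $|T_j-N_j|\le B$ for every $j$ in every round, except with probability
$$\frac{rm(2\sqrt n+n\tau)}B\le\frac{12r^2m^3}\varepsilon\Big(\frac2{\sqrt n}+\tau\Big)=o(1).$$

In the real execution, the adversary corrupts $\mathcal C$ and uses part 2 of Lemma 2 with $b_j=N_j+B-T_j$. All other workers use their planned inputs. The correcting workers number at most $3rm^2B\le\varepsilon n/2$ in total. The adversary stops attacking if its budget would be exceeded or some $b_j\notin[0,2B]$. By induction over the rounds, the real transcript equals the ideal one with probability $1-o(1)$.

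**Step 5: The error.** The output on the ideal transcript does not depend on $O_{r+1}$. Given the server's coins and $O_1,\dots,O_r$, the law of $\bar\mu$ is symmetric about zero. That output is therefore at distance at least $\|\bar\mu\|$ from $\bar\mu$ with probability at least $\frac12$.

Combine this with (7) and Steps 2–4. With probability at least $\frac12-o(1)>\frac13$, Assumption 1 holds and the real output satisfies
$$\|\hat\mu-\mu\|\ge\tfrac15\big(\varepsilon\lambda+\sqrt{\varepsilon\lambda}\big).$$
By averaging, some input satisfying Assumption 1 and some attack cause this error with probability above $\frac13$. $\square$

### A.3 Proof of Corollary 1

In the stated range, Algorithm 1 uses $O(d^{10}\log d)\le m$ bits.

For part 1, Theorem 1 gives error at most $C\sqrt\varepsilon\,d^{1/(2r)}$ for an absolute constant $C\ge2$. If $\kappa\ge C^2$, then $r=\lceil\log d/\log\kappa\rceil$ suffices. Conversely, by Theorem 2, $\mathcal E(r,m)\le\kappa\sqrt\varepsilon$ forces $\lambda_*\le25\kappa^2$. This means that
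$$r\ge\frac{\log d-16\log\log d}{2\log(25\kappa^2/c_A)}.$$

Part 2 follows from Theorem 1, from Theorem 2 when $\lambda_*\ge1$, and from (1) when $\lambda_*<1$. For its last statement, $(\log d)^{8/r}\le e^8$ whenever $r\ge\log\log d$. $\square$
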